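# Sharp Limits of Averaged Progress Ratio Tests for Step Length Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Ratio Tracking (SRT) algorithm of Sun and Xie never backtracks. It adjusts the step length by testing the mean of the Armijo progress ratio over $N$ iterations. Its convergence theorem needs thresholds within $O(1/\kappa)$ of one, where $\kappa$ is the condition number, a restriction its authors regard as technical. We show that this order is necessary. For every $N\ge4$ and $\kappa\ge10^5$, if the threshold for increasing the step is below $1-500/\kappa$, then SRT with exact gradients has an attracting cycle on a smooth, strongly convex function of two variables. We also determine how close to one the long-run mean ratio must be to certify convergence of fixed-step gradient descent on smooth, strongly convex functions. The answer is $\Theta(1/\kappa)$ in dimension two and higher, but $(c_*+o(1))\kappa^{-1/3}$ in dimension one, with an explicit $c_*\approx2.607$. Finally, with sampled gradients and $\kappa\ge100$, every scale-invariant rule based on the last $N\le\kappa/2$ curvature estimates diverges in expectation on a scalar quadratic, unless it aims at a ratio within $50/\kappa$ of one. A memory of $30\kappa$ removes this restriction when the sampled losses are smooth, strongly convex and share a minimizer.

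## 1 Introduction

Training a model usually means minimizing an empirical risk
$$F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d,$$
with the stochastic gradient iteration
$$w_{k+1}=w_k-\alpha_k g_k,\qquad g_k=\nabla F_{S_k}(w_k),\tag{1}$$
where $F_{S_k}$ is the mean loss over a batch $S_k$. Sun and Xie [1] choose the step length by comparing the actual decrease of $F_{S_k}$ with the decrease predicted by its linear model. They lengthen the step when this ratio exceeds $c_2$ on average, and shorten it when the average falls below $c_1$. Their convergence theorem assumes
$$1-\frac1{2\kappa}<c_1<c_2<1-\frac1{2\tau\kappa},\tag{2}$$
where $\tau>1$ is the factor by which the step changes. They report that the choice of thresholds matters little in practice, and call (2) "purely technical".

**Our Goals** We ask how far the thresholds can be moved away from one. The question matters because (2) can shorten the step by a factor of order $\kappa$, and the iteration bound in [1] is quadratic in $\kappa$ as a result. Behind it lies a more basic question: when does the Armijo condition imply convergence if it holds only on average?

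**Line Search and Methods Without Backtracking** The Armijo rule [2] tests every step. Nonmonotone line searches [3] use past function values but still reject steps. Backtracking on the current batch gives $O(\kappa\log(1/\epsilon))$ complexity when the losses share a minimizer [4]. Malitsky and Mishchenko [5] avoid backtracking by using gradient differences, and their stochastic guarantee also needs a safety factor of at most $1/(2\kappa)$. Aujol, Bigot and Castera [6] replace that factor with a decaying sequence.

The closest negative results we know concern individual methods. The Barzilai–Borwein step [7] and Kahan's step [8] can cycle on strongly convex functions. In-sample feedback can prevent online step length learning from converging [9]. Rare large gradients defeat the short memory of Adam [10], and Section 5 adapts that idea to curvature. Ahn, Zhang and Sra [11] observed that the progress ratio oscillates around zero in unstable training. None of these results determines which mean ratios certify convergence.

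We build cycles by convex interpolation [12], an approach developed in [13]. In our planar cycle, a growing oscillation across a valley pushes the iterate back along it, a mechanism suggested by the self-stabilization described in [14].

**Contributions** For exact gradients and a fixed step, we find the critical mean ratio in every dimension, with the sharp leading constant on the line (Section 3). We show that the order $1/\kappa$ in (2) is necessary for every memory length $N\ge4$, even without noise (Section 4). For sampled gradients, we show that no other scale-invariant rule based on past curvature estimates avoids the restriction with memory $\kappa/2$. Memory $30\kappa$ suffices when the losses share a minimizer (Section 5).

## 2 The Stochastic Ratio Tracking Algorithm

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Throughout, all $F_{S_k}$ belong to $\mathcal F_{\mu,L}$ and have the same minimizer $w^*$. A run stops if it reaches $w^*$.

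### 2.1 Step Length Selection

**Progress Ratio Estimates** We define the progress ratio, its *defect*, and the curvature that it measures:
$$\hat\rho_k=\frac{F_{S_k}(w_k)-F_{S_k}(w_k-\alpha_kg_k)}{\alpha_k\|g_k\|^2},\qquad e_k=1-\hat\rho_k,\qquad h_k=\frac{2e_k}{\alpha_k}.$$
Strong convexity and smoothness give $h_k\in[\mu,L]$, that is,
$$\alpha_k\mu/2\le e_k\le\alpha_kL/2.\tag{3}$$

**Variance Ratio Estimates** SRT also divides the step by one plus an estimate of the relative gradient variance $M_V$, computed from the per-sample gradients in each batch. We use batches of size one, for which this estimate is zero. By *exact gradients* we mean $n=1$. In that case the estimate equals the true value $M_V=0$, and every hypothesis of the theorem in [1] other than (2) holds.

### 2.2 Specification of the Algorithm

Fix $0<c_1\le c_2<1$, $\tau>1$ and a memory length $N$. Starting from $w_0$, $\alpha_0>0$ and an empty buffer, iteration $k$ of SRT is as follows.

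1. Take the step (1) and store $\hat\rho_k$, keeping only the latest $N$ entries.
2. If there are $N$ entries and their mean exceeds $c_2$, set $\alpha_{k+1}=\tau\alpha_k$ and empty the buffer.
3. If there are $N$ entries and their mean is below $c_1$, set $\alpha_{k+1}=\alpha_k/\tau$ and empty the buffer.
4. If neither case applies, set $\alpha_{k+1}=\alpha_k$.

## 3 Fixed Step Lengths

We first study the averaged test with exact gradients and a step length that has settled. Define
$$\delta_d(\kappa)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{k<T}e_k .$$
The infimum is over all $F\in\mathcal F_{\mu,L}$ on $\mathbb R^d$, all fixed step lengths, and all runs that do not converge to $w^*$. A long-run mean ratio above $1-\delta_d(\kappa)$ therefore certifies convergence, and no smaller threshold does. All proofs are in the appendix.

**Fixed Step Length Theorem** *Let*
$$c_*=3\min_{u>0}\left(\frac{(u+2)^2(e^u-1)^2}{32u^3}\right)^{1/3}\approx2.607,\qquad \theta=c_*\kappa^{-1/3}.$$

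*(a) For every $\kappa\ge1$, $\delta_1(\kappa)\ge\theta(1-8\theta)$. As $\kappa\to\infty$,*
$$\delta_1(\kappa)=c_*\kappa^{-1/3}+O(\kappa^{-2/3}).$$

*(b) For every $d\ge2$ and $\kappa\ge10^5$,*
$$1/\kappa\le\delta_d(\kappa)\le2000/\kappa .$$

Quadratics give no warning of this behavior. On a quadratic, a non-convergent run is eventually dominated by an eigenvalue $\lambda\ge2/\alpha$, and its ratios tend to $1-\alpha\lambda/2\le0$.

On the line, the worst run descends a gentle slope for $J$ steps, touches a steep wall, and is thrown back to its start. The return step has defect about one. The wall must multiply the gradient by roughly $J$, at a defect of order $J^2/(\alpha L)$. The mean defect is then of order $\alpha\mu+1/J+J/(\alpha L)$, and balancing these terms gives $\kappa^{-1/3}$. In the plane, a second coordinate can amplify the gradient geometrically, at a total defect of order only $\log J$.

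## 4 Non-Convergence Result for the SRT Algorithm

We now allow the step length to adapt.

**Cycling Theorem** *Let $\kappa\ge10^5$ and $N\ge4$. Suppose that*

*(a) $\tau(1-c_2)>500/\kappa$, or*

*(b) $1-c_1>4000/\kappa$ and $N\ge\kappa\ln\kappa$.*

*Then there are $F\in\mathcal F_{\mu,L}$ on $\mathbb R^2$, with $L/\mu=\kappa$, and a nonempty open set of pairs $(w_0,\alpha_0)$ from which SRT with exact gradients approaches a periodic orbit that does not contain $w^*$.*

*Conversely, for any $\kappa$, $N$ and $d$, if $\tau(1-c_2)<1/\kappa$ and $1-c_1<1/\kappa$, then SRT with exact gradients converges linearly on every $F\in\mathcal F_{\mu,L}$ from every $(w_0,\alpha_0)$.*

The distance of order $1/\kappa$ between the thresholds and one is thus a real requirement. Every fixed choice of $c_1,c_2,\tau$ and $N\ge4$ fails once $\kappa$ is large. Exact knowledge of the variance ratio cannot help, since there is no noise. A settled step length is not enough either: when (b) holds and (a) does not, the step in our example never changes.

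Other statistics of the buffer fail too. If (a) holds and $c_1>0.51$, the proof applies when the mean is replaced by any value between the smallest and largest entries, such as the median or the minimum.

We have not optimized the constants, and the negative result does not cover $N\le3$.

## 5 Other Rules with Sampled Gradients

One might abandon the update of SRT and use the curvature estimates directly:
$$\alpha_k=\Phi(h_{k-N},\dots,h_{k-1}).\tag{4}$$
If rescaling the loss leaves the iterates unchanged, then $\Phi(h,\dots,h)=a/h$ for a constant $a$. On losses of constant curvature, such a rule aims at the ratio $1-a/2$.

**Divergence Theorem** *Let $\kappa\ge100$ and $1\le N\le\kappa/2$. Let $F_{S_k}(w)=\xi_kw^2/2$ on $\mathbb R$, where the $\xi_k$ are independent, equal to $\kappa$ with probability $3/\kappa$ and to $1$ otherwise. Consider any rule, possibly randomized, that chooses $\alpha_k$ before $\xi_k$ is drawn. Suppose that $\alpha_k\ge100/\kappa$ whenever the preceding $N$ samples all equal $1$. Then*
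$$\mathbb E[w_k^2]\ge\frac1{100}\Big(1+\frac1{10\kappa}\Big)^k w_0^2 .$$

Here $h_k=\xi_k$. A scale-invariant rule (4) can therefore converge in mean square only if $a<100/\kappa$ or $N>\kappa/2$.

The theorem also covers rules with an internal state. For example, after its first iteration the non-decaying variant V-I of [6] has steps of at least $1/(2\sqrt2\kappa)$. After two samples equal to $1$, each further such sample multiplies its step by at least $\sqrt2$, up to the cap $1/(2\sqrt2)$. It satisfies the hypothesis with $N=20$ when $\kappa\ge300$.

The order of the memory bound cannot be improved. Take any $\alpha_0>0$, and for $k\ge1$ set
$$\alpha_k=\frac1{2H_k},\qquad H_k=\max_{0\le j<\min(k,N)}\Big(1-\frac jN\Big)^2h_{k-1-j}.\tag{5}$$
This rule is scale-invariant, has $a=1/2$, and never rejects a step.

**Convergence Theorem** *Let $F_{S_0},F_{S_1},\dots$ be any sequence in $\mathcal F_{\mu,L}$ with a common minimizer $w^*$. If $N\ge30\kappa$, then rule (5) gives, for all $k\ge1$,*
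$$\|w_k-w^*\|^2\le\kappa^{\log_2\kappa}\exp\Big(-\frac\mu2\sum_{j=1}^{k-1}\alpha_j\Big)\|w_1-w^*\|^2 .$$

Since $\alpha_j\ge1/(2L)$, reducing the squared error by a factor $\epsilon$ takes $O(\kappa\log^2\kappa+\kappa\log(1/\epsilon))$ iterations on every sample path. The bound in [1] requires order $\tau(M_V+1)\kappa^2\log(1/\epsilon)$.

Both results have limitations. Rule (5) needs an upper bound on $\kappa$ to set $N$. The Divergence Theorem concerns expectations, and its example has $M_V$ of order $\kappa$. It also excludes rules that inspect the current batch before choosing the step.

## 6 Conclusions

On smooth, strongly convex functions of two or more variables, an averaged Armijo test certifies convergence only when its threshold is within $O(1/\kappa)$ of one. The restriction in the analysis of SRT is therefore of the right order. For fixed steps on the line, the critical distance is instead $c_*\kappa^{-1/3}$ to leading order. The sharp constant in higher dimensions remains open, as does the best memory length between $\kappa/2$ and $30\kappa$ in Section 5.

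## Appendix

### A. Two Lemmas

The first lemma is a strict form of the interpolation theorem in [12].

**Lemma 1** *Let $m,\ell>0$. Given finitely many triples $(z_i,q_i,v_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, put*
$$A_i(z)=v_i+\langle q_i,z-z_i\rangle,\qquad D_{ij}=v_i-A_j(z_i).$$
*Suppose that $D_{ij}>\|q_i-q_j\|^2/(2\ell)$ whenever $A_i\ne A_j$. Then some $F\in\mathcal F_{m,m+\ell}$ equals $\frac m2\|z\|^2+A_i(z)$ near each $z_i$.*

**Proof**: Let $P=\max_j\{A_j+\|q_j\|^2/(2\ell)\}$. Its Moreau envelope
$$G(z)=\min_u\{P(u)+\tfrac\ell2\|z-u\|^2\}$$
is convex and has an $\ell$-Lipschitz gradient. At $z_i-q_i/\ell$, piece $i$ of $P$ exceeds each different piece $j$ by $D_{ij}-\|q_i-q_j\|^2/(2\ell)>0$. For $z$ near $z_i$ the minimizer is therefore $u=z-q_i/\ell$, and $G(z)=A_i(z)$. Take $F=\frac m2\|\cdot\|^2+G$. ∎

Call $z_i$ *flat* if $q_i=0$ and $v_i=0$. A step of length $\alpha$ between flat points multiplies the iterate by $1-\alpha m$ and has defect $\alpha m/2$. A unit step from any $z_j$ that lands at $z_i$ has defect
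$$e=\frac m2+\frac{D_{ij}}{\|z_i-z_j\|^2}.\tag{6}$$

**Lemma 2** *Let $\kappa\ge10^5$, $m=1000/\kappa$, $x_1=1/m$ and $x_0=x_1/(1-m)$. Let $J\ge4$ and $x_0\le X\le x_1+10^{J-2}$. Let $Z\subset[x_0,X]$ be a finite set containing $x_0$ and $X$. Then Lemma 1 yields an $F\in\mathcal F_{m,1000}$ on $\mathbb R^2$ such that:*

- *the points of $Z\times\{0\}$ are flat;*
- *$J$ unit steps lead from $(x_0,0)$ to $(X,0)$ through interpolation points;*
- *the defects of these steps lie in $[0.49,1.5]$ and have mean greater than $1$.*

**Proof**: Note that $m\le0.01$. Put $Y_j=10^{j-1}$, $y_1=0$, and $y_j=(-10)^{j-1}$ for $2\le j\le J-1$. The path is
$$z_0=(x_0,0),\qquad z_j=(x_1,y_j)\quad(1\le j<J),\qquad z_J=(X,0).$$
A unit step from the flat point $z_0$ reaches $z_1$. For $1\le j<J$, set $q_j=(1-m)z_j-z_{j+1}$, so that a unit step from $z_j$ reaches $z_{j+1}$. With $W=X-x_1\in[1,Y_{J-1}]$, this gives
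$$q_1=(-1,10),\qquad q_j=(-1,(11-m)y_j)\quad(2\le j\le J-2),$$
$$q_{J-1}=(-1-W,\ (1-m)y_{J-1}).$$
Set $v_1=0.9$ and $v_j=Y_j^2/2$ for $2\le j<J$. Let $p_j$ be the second coordinate of $q_j$. It has sign $(-1)^{j-1}$, and
$$0.99Y_j\le|p_j|\le11Y_j,\qquad \|q_j\|\le12Y_j .$$

We check the hypothesis of Lemma 1. For $1\le i<j<J$,
$$D_{ij}=v_i-v_j+p_j(y_j-y_i)\ge(0.99\cdot0.9-0.5)Y_j^2,$$
$$D_{ji}=v_j-v_i-p_iy_j+p_iy_i\ge(0.5-0.01-0.11)Y_j^2 .$$
The second line uses $p_iy_j\le0$ if $j=i+1$, and $|p_iy_j|\le0.11Y_j^2$ otherwise.

For a flat point $(x,0)$ we have $x-x_1\ge1$. The two values of $D$ between it and $z_j$, for $1\le j<J$, are $v_j$ and at least $1+p_jy_j-v_j$. Both are at least $0.1Y_j^2$.

In every case $D\ge0.1Y_j^2$, while the difference of the $q$'s has norm at most $13.2Y_j$. As $13.2^2/(2\cdot999)<0.1$, Lemma 1 applies with $\ell=1000-m$.

By (6), the defects are as follows, where $Y=Y_{J-1}$.

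| Step from | $e-m/2$ | Range of $e$ |
|---|---|---|
| $z_0$ | $0.9(1-m)^2$ | $[0.88,\,0.91]$ |
| $z_1$ | $1.491$ | $[1.4,\,1.5]$ |
| $z_j$, $2\le j\le J-2$ | $(170.5-11m)/121$ | $[1.4,\,1.5]$ |
| $z_{J-1}$ | $\dfrac{(1/2-m)Y^2+W^2+W}{Y^2+W^2}$ | $[0.49,\,1.01]$ |

Their sum is at least $1.37+1.4(J-2)$, which exceeds $J$ for $J\ge4$. ∎

### B. Proof of the Fixed Step Length Theorem

Replacing $F$ by $\alpha F$ and the step by $1$ changes neither the iterates nor the ratios. We therefore use unit steps, with $F\in\mathcal F_{m,K}$ and $K=m\kappa$.

The arithmetic–geometric mean inequality gives $Am+B/m^2\ge3(A^2B/4)^{1/3}$ for $A,B>0$. Hence, for all $m,u>0$,
$$\frac m2+\frac mu+\frac{(e^u-1)^2}{2\kappa um^2}\ge\theta .\tag{7}$$
Equality holds when $u$ is a minimizer in the definition of $c_*$ and $m=c\kappa^{-1/3}$, for a suitable absolute constant $c$.

**Lower bound in (a).** Put $\gamma=\theta(1-8\theta)-m/2$. If $\gamma\le0$, the claim follows from (3). Otherwise
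$$\theta<1/8,\qquad \gamma\le\theta,\qquad m+\gamma\le2\theta .$$
Normalize so that $w^*=0$ and $F(0)=0$.

A step that preserves the sign of the iterate multiplies its modulus by at most $1-m$. A non-convergent run therefore changes sign infinitely often. Split it into maximal blocks of constant sign. Let block $i\ge1$ have $n_i$ iterates, the first of modulus $a_i$ and the last of modulus $b_i\le a_i$. At the last iterate, $|F'|$ equals $B_i=b_i+a_{i+1}$. Define
$$s_i=a_{i+1}/B_i\in(0,1),\qquad t_i=a_{i+2}/B_i .$$
Since $b_{i+1}\le a_{i+1}\le B_i$,
$$s_{i+1}=\frac{a_{i+2}}{b_{i+1}+a_{i+2}}\ge\frac{t_i}{1+t_i}.\tag{8}$$

*Step 1: the defect of a sign change.* The function $G(x)=F(x)-mx^2/2$ is convex and $K$-smooth, with $G(0)=G'(0)=0$. By symmetry, suppose that block $i$ is positive. The defect $e$ of its last step satisfies
$$B_i^2(e-m/2)=G(-a_{i+1})-G(b_i)+G'(b_i)B_i\ge G(-a_{i+1})+G'(b_i)a_{i+1}.$$
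We have $G'(b_i)=B_i-mb_i\ge(1-m)B_i$. Also $G(x)\ge G'(x)^2/(2K)$, and
$$|G'(-a_{i+1})|\ge|G'(-b_{i+1})|=B_{i+1}-mb_{i+1}\ge a_{i+2}.$$
It follows that
$$e-\frac m2\ge(1-m)s_i+\frac{t_i^2}{2K}.\tag{9}$$

*Step 2: the length of a block.* For $x>0$, let
$$\Psi_i(x)=\int_1^x\frac{dv}{|F'(\pm v)|},$$
with the sign of block $i$. Thus $\Psi_{i+2}=\Psi_i$. Since $|F'(\pm v)|$ increases with $v$, each step inside the block lowers $\Psi_i$ by at least one. Hence $n_i-1\le\Psi_i(a_i)-\Psi_i(b_i)$.

By strong convexity, $|F'(\pm v)|$ is at least $B_i+m(v-b_i)$ for $v\ge b_i$, and at most this quantity for $0<v\le b_i$. Whichever of $a_{i+2}$ and $b_i$ is larger, integration gives
$$\Psi_i(a_{i+2})-\Psi_i(b_i)\le\frac1m\ln(1-m+ms_i+mt_i).$$
The logarithm is at most
$$\ln(1-m+ms_i)+\ln\Big(1+\frac{mt_i}{1-m}\Big)\le m(s_i-1)+\frac{\ln(1+mt_i)}{1-m}.$$
Therefore
$$n_i\le\Psi_i(a_i)-\Psi_{i+2}(a_{i+2})+s_i+\frac{\ln(1+mt_i)}{m(1-m)}.\tag{10}$$

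*Step 3: comparison.* We claim that for every $t>0$,
$$(1-2\theta)\frac t{1+t}+\frac{t^2}{2K}\ge\frac{\gamma\ln(1+mt)}{m(1-m)}.\tag{11}$$
If $1+t\le1/(4\theta)$, the left side is at least $3\theta t$ and the right side is at most $4\theta t/3$.

Otherwise $t/(1+t)\ge1-4\theta$. With $u=\ln(1+mt)$, inequality (7) reads $1+t^2/(2K)\ge(\theta-m/2)u/m$. So $1-m$ times the left side of (11) is at least
$$(1-2\theta)^2(1-4\theta)\Big(1+\frac{t^2}{2K}\Big)\ge(1-8\theta)\Big(\theta-\frac m2\Big)\frac um\ge\frac{\gamma u}m .$$
This proves (11).

*Step 4: summation.* Let $T=n_1+\dots+n_I$. Use (3) inside the blocks and (9) at their ends. Since $1-m\ge\gamma+1-2\theta$ and $s_{I+1}<1$,
$$\sum_{k<T}\Big(e_k-\frac m2\Big)\ge\sum_{i\le I}\Big[\gamma s_i+(1-2\theta)s_{i+1}+\frac{t_i^2}{2K}\Big]-1 .$$
By (8), (11) and (10), the right side is at least
$$\gamma T-1-\gamma\big[\Psi_1(a_1)+\Psi_2(a_2)-\Psi_{I+1}(a_{I+1})-\Psi_{I+2}(a_{I+2})\big].$$
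The run does not converge, so for some $\epsilon>0$ we have $a_{I+2}\ge\epsilon$ for infinitely many $I$. For these $I$ we also have $a_{I+1}\ge\epsilon/K$, because $a_{I+2}\le B_{I+1}\le Ka_{I+1}$. The bracket is bounded above along this subsequence. The upper limit of the mean defect is thus at least $\gamma+m/2=\theta(1-8\theta)$.

**Upper bound in (a).** Let $\kappa$ be large, and choose $u$ and $m=c\kappa^{-1/3}$ to give equality in (7). Put $J=\lceil u/m\rceil$, $\ell=m(\kappa-1)$, and $z_j=(1-m)^j$ for $0\le j\le J$. Declare $z_0,\dots,z_{J-1}$ flat, and set
$$U=1-(1-m)^{J+1},\qquad q_J=-U,\qquad v_J=(1+m)\frac{U^2}{2\ell}.$$
For $j<J$,
$$D_{Jj}=v_J>\frac{U^2}{2\ell},\qquad D_{jJ}\ge Um(1-m)^{J-1}-v_J .$$
The last expression has order $\kappa^{-1/3}$, while $U^2/\ell$ has order $\kappa^{-2/3}$. So Lemma 1 applies. A unit step from $z_J$ returns to $z_0=1$, and the run has period $J+1$.

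By (6), only two defects in a period exceed $m/2$. The steps into and out of $z_J$ have respective excesses
$$\frac{v_J}{m^2(1-m)^{2J-2}}=(1+O(m))\frac{(e^u-1)^2}{2\kappa m^3},\qquad \frac{U(1-z_J)-v_J}{(1-z_J)^2}=1+O(m).$$
Since $J+1=(1+O(m))u/m$, the mean defect is $1+O(m)$ times the left side of (7). This is $\theta+O(\kappa^{-2/3})$.

**Part (b).** Fixed steps below $2/L$ converge. Any other fixed step has $e_k\ge1/\kappa$ by (3), which proves the lower bound.

For the upper bound, use the notation of Lemma 2 and set
$$J=\lceil\ln\kappa\rceil,\qquad J'=\lceil J/m\rceil,\qquad X=x_0(1-m)^{-J'}.$$
Let $Z=\{(1-m)^jX:0\le j\le J'\}$. The lemma applies because
$$X\le\frac1m(1-m)^{-J/m-2}\le\frac{\kappa\,3^J}{1000}\le10^{J-2}.$$
After the $J$ steps of the lemma, $J'$ flat steps return to $(x_0,0)$. The mean defect over this period is at most
$$m/2+1.5J/J'\le2m=2000/\kappa .$$
For $d>2$, add $\frac m2\|\cdot\|^2$ in the remaining coordinates and start them at zero. ∎

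### C. Proof of the Cycling Theorem

Use the notation of Lemma 2, and start from $w_0=(x_0,0)$ and $\alpha_0=1$.

**Case (a).** Take $J=N$, $X=x_0(1-m/\tau)^{-N}$ and $Z=\{(1-m/\tau)^jX:0\le j\le N\}$. Lemma 2 applies because
$$X-x_1\le\frac{(1-m)^{-N-1}-1}m\le(N+1)\,0.99^{-N-1}\le10^{N-2}.$$
The first $N$ ratios are each at most $0.51$, and their mean is negative. SRT therefore reduces the step to $1/\tau$ and empties its buffer.

The next $N$ steps join flat points and return to $(x_0,0)$. Each has ratio
$$1-\frac m{2\tau}=1-\frac{500}{\tau\kappa}>c_2 .$$
SRT restores the step to $1$ and empties its buffer, so it is back in its initial state.

**Case (b).** We may assume that (a) fails, so $1-c_2<m/2$. Take the cycle from part (b) of Appendix B. Its period $P=J+J'$ is at most $\kappa\ln\kappa\le N$. Any $N$ consecutive steps are covered by $\lceil N/P\rceil\le2N/P$ stretches of length $P$. Their mean defect therefore lies in $[m/2,\,4000/\kappa]$. Every mean ratio that SRT tests is strictly between $c_1$ and $c_2$, so the step never changes.

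**Attraction.** Write $(\bar w_k,\bar\alpha_k)$ for either periodic run, and start a second run near $(\bar w_0,1)$. While all tests have the same outcomes, $\alpha_k=\alpha_0\bar\alpha_k$. Near $\bar w_k$ the Hessian of $F$ is $mI$, so
$$w_{k+1}-\bar w_{k+1}=(1-\alpha_km)(w_k-\bar w_k)-(\alpha_k-\bar\alpha_k)\nabla F(\bar w_k).$$
This gives $\|w_k-\bar w_k\|\le\|w_0-\bar w_0\|+C|\alpha_0-1|$, with $C$ independent of $k$.

The tests along the periodic run amount to finitely many strict inequalities. By continuity and induction, a sufficiently small perturbation preserves all of them. The recursion is then a contraction with periodic coefficients and forcing. So $w_k$ approaches a periodic orbit close to $(\bar w_k)$, on which the gradient does not vanish.

**Converse.** We follow the argument of [1]. Let
$$\bar\alpha=\frac2\mu\max\{\tau(1-c_2),\,1-c_1\}<\frac2L .$$
By (3), a step above $\bar\alpha$ is reduced within $N$ iterations, and an increase never produces a step above $\bar\alpha$. A reduction never produces a step below $2(1-c_1)/(\tau L)$. The steps thus eventually lie in a compact subset of $(0,2/L)$, where gradient steps are uniform contractions. ∎

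### D. Proof of the Divergence Theorem

Put $p=3/\kappa$, $\epsilon=1/(10\kappa)$, and
$$\lambda=\frac{(1+\epsilon)\kappa^2}{(1-p)(\kappa-1)^2},\qquad\beta=\frac{1+\epsilon}{p(\kappa-1)^2}.$$
Define $u_N=1/100$ and $u_t=\lambda u_{t+1}+\beta$ for $0\le t<N$. For $\kappa\ge100$ we have $0<\ln\lambda\le5.22/\kappa$ and $\beta\le0.341/\kappa$. Since $N\le\kappa/2$,
$$\frac1{100}\le u_t\le u_0\le\frac{e^{2.61}}{100}+\frac{0.341}{5.22}(e^{2.61}-1)<1 .$$

Let $t_k$ be the number of consecutive samples equal to $1$ just before iteration $k$, capped at $N$. Set $V_k=w_k^2/u_{t_k}$. Condition on the past and on $\alpha=\alpha_k$, and write $t=t_k$. As $u_0\le1$, the conditional mean of $V_{k+1}$ is at least $Qw_k^2$, where
$$Q=\frac{(1-p)(1-\alpha)^2}{u_{\min(t+1,N)}}+p(1-\alpha\kappa)^2 .$$

If $t<N$, apply the Cauchy–Schwarz inequality to $\kappa-1=\kappa(1-\alpha)-(1-\alpha\kappa)$:
$$(\kappa-1)^2\le Q\Big(\frac{\kappa^2u_{t+1}}{1-p}+\frac1p\Big)=Q\,\frac{(\kappa-1)^2u_t}{1+\epsilon}.$$

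If $t=N$, then $K=\alpha\kappa\ge100$. Using $(1-p)(1-\alpha)^2\ge1-p-2\alpha$,
$$Q\ge100+\frac{3(K-1)^2-200K-300}\kappa\ge100(1+\epsilon).$$

In both cases $Q\ge(1+\epsilon)/u_t$, so $\mathbb E[V_{k+1}]\ge(1+\epsilon)\mathbb E[V_k]$. The result follows from $w_k^2\le V_k\le100w_k^2$. ∎

### E. Proof of the Convergence Theorem

For $k\ge1$ we have $H_k\in[\mu,L]$. Define
$$R_k=\|w_k-w^*\|,\qquad x_k=\sqrt{L/H_k},\qquad y_k=\log_2x_k^2,\qquad V_k=2^{y_k^2}R_k^2 .$$
Then $0\le y_k\le\log_2\kappa$ and $\alpha_kL=x_k^2/2$. It suffices to show that $V_{k+1}\le e^{-\alpha_k\mu/2}V_k$.

**Case $\hat\rho_k<1/2$.** Here $\alpha_kh_k>1$, so $H_{k+1}\ge h_k>2H_k$ and $0\le y_{k+1}<y_k-1$. The gradient step fixes $w^*$ and has Lipschitz constant at most $\max(1,\alpha_kL-1)\le\alpha_kL=2^{y_k-1}$. Therefore
$$V_{k+1}\le2^{(y_k-1)^2+2y_k-2}R_k^2=V_k/2 .$$
This suffices because $\alpha_k\mu\le1/2$.

**Case $\hat\rho_k\ge1/2$.** Put $\Delta=F_{S_k}(w_k)-F_{S_k}(w^*)$. The bound on the ratio gives $\alpha_k\|g_k\|^2\le2\Delta$. Strong convexity gives $\langle g_k,w_k-w^*\rangle\ge\Delta+\mu R_k^2/2$. Expanding the square, we obtain
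$$R_{k+1}^2\le(1-\alpha_k\mu)R_k^2 .$$

In one iteration, the square root of each weight in (5) drops by $1/N$. Hence $\sqrt{H_{k+1}}\ge\sqrt{H_k}-\sqrt L/N$, that is, $x_{k+1}\le x_k/(1-x_k/N)$. Since $x_k/N\le1/30$,
$$y_{k+1}-y_k\le\frac2{\ln2}\cdot\frac{30}{29}\cdot\frac{x_k}N\le\frac{3x_k}N\le1 .$$
Using $2y+1\le3\cdot2^{y/2}$ for $y\ge0$, we get
$$(\ln2)(y_{k+1}^2-y_k^2)\le(\ln2)\frac{3x_k}N(2y_k+1)\le\frac{18(\ln2)\,\alpha_kL}N\le\frac{\alpha_k\mu}2 .$$
Together with the bound on $R_{k+1}^2$, this gives $V_{k+1}\le e^{-\alpha_k\mu/2}V_k$. ∎
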